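# Plant-independent performance bounds for linear model predictive control with near-maximal domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral control Lyapunov functions give linear model predictive control (MPC) a near-maximal domain of attraction with any horizon, but the known bounds on the closed-loop cost depend on the plant. We prove bounds that hold uniformly over all stabilizable plants with $n$ states, for compact convex constraints and positive definite quadratic costs.

Without disturbances, and with the origin inside the constraint set, every state of the maximal controllable set shrunk by a factor $1-\delta$ is regulated at no more than $C\log^n(2/\delta)$ times the unconstrained Riccati cost. The constant $C$ depends only on $n$ and on the eccentricity of the constraint set. The exponent $n$ is optimal.

With bounded disturbances, we construct a causal safety filter for arbitrary proposed inputs. It enforces the constraints from every state that is robustly safe with margin $2\eta$. Its intervention energy is at most $\lceil 270n^3\Delta/\eta\rceil^{2n+2}$ times that of any clairvoyant strategy that stays robustly safe with margin $3\eta$, where $\Delta$ is the diameter of the constraint set. No causal filter achieves an exponent below $n$.

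Both controllers have memory. For polyhedral constraints they require only Quadratic Programming problems of horizon one.

## 1. Introduction

In conventional MPC the prediction horizon determines both the domain of attraction (DoA) and the closed-loop cost. Grammatico and Pannocchia [1] removed the first dependence. They take as terminal region a level set of a polyhedral control Lyapunov function (PCLF) that approximates the maximal controllable set [2]. In their simulations a horizon of two steps came within a few percent of the optimal cost. They left the theory of nominal and robust performance as future work.

The available cost bounds degenerate when short horizons are most attractive, namely under fast sampling, weak actuation or widely separated time scales. The terminal weight of [1] is proportional to $1/(1-\lambda^2)$, where $\lambda$ is the contraction rate of the PCLF. A factor of the same form appears in the recent piecewise quadratic terminal costs of [3]. Suboptimality estimates based on relaxed dynamic programming [4], and bounds on the optimal cost inside the maximal controllable set [5], involve controllability constants of the plant. It is therefore natural to ask whether the cost of enforcing constraints can be bounded independently of the dynamics.

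We show that it can, for compact convex constraints and positive definite weights.

(i) Assume there are no disturbances and the origin is interior to the constraints. At relative distance $\delta$ from the boundary of the maximal controllable set, a horizon-one scheme with memory costs $O(\log^n(2/\delta))$ times the unconstrained optimum (Theorem 4).

(ii) Under bounded disturbances, a second scheme corrects arbitrary proposed inputs. Its intervention energy is within a constant factor of that of any clairvoyant strategy that is robustly safe for slightly tighter constraints (Theorem 7).

(iii) The exponent in (i) is optimal. The factor in (ii) is polynomial of degree $2n+2$ in the inverse tightening, and degree at least $n$ is necessary (Theorems 11 and 12).

The constants depend only on $n$ and on the size of the constraint set relative to the margins, measured in the norm of the stage cost. They do not depend on the system matrices, and hence not on the sampling time. They are large, and are not meant as tuning rules.

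Problem (ii) is studied under the names of safety filtering [6] and $\mathcal L_2$ anti-windup [7, 8], where the gains depend on the plant. Controllers with optimal competitive ratio are known for unconstrained systems [9], and regret-optimal linear policies can be synthesized under constraints [10]. The suboptimality bounds for non-myopic filters in [11] depend on approximation errors and on the realized trajectory. We are not aware of earlier plant-independent bounds that hold on a near-maximal DoA.

Several tools are borrowed. Measuring cost through offsets from the Riccati feedback is standard [12]. Blending a safe controller with a locally optimal one is the idea of interpolation-based control [13], and simulating the unconstrained loop goes back to [7]. Lemma 2 is essentially the argument of Boyd and Doyle [14], which is also used for contractions in [15]. Stopping-time constructions averaged over shifted grids come from harmonic analysis, see e.g. [16]. The new ingredients are an envelope of the Riccati impulse response by $n$ exponentials of universal mass (Lemma 3), and two blending rules that exploit it.

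Section 2 states the problem. The controllers are defined in Section 3 and analyzed in Section 4. Section 5 discusses their implementation, Section 6 proves the lower bounds, and Section 7 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb B$ is the closed unit ball. The first coordinate vector is $e_1$. We write $\mathbb N=\{0,1,\dots\}$, and $\log$ is the natural logarithm.

## 2. Problem statement and technical background

We consider the system
$$x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad d\in\mathcal D, \tag{1}$$
with constraint $z\doteq(x,u)\in\mathcal Z$ and stage cost $\ell(x,u)=x^\top Qx+u^\top Ru$. The *nominal* case is $\mathcal D=\{0\}$.

**Assumption 1.** The state is measured, $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. The set $\mathcal Z$ is compact and convex, and $\mathcal D$ is compact and nonempty.

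After a change of coordinates we take $Q=I$ and $R=I$, so that $\ell(x,u)=\|z\|^2$. All radii and diameters refer to these coordinates.

### 2.1. Preliminaries on invariant sets

For a compact convex constraint set $\mathcal Z'$ and a set $\mathcal C\subseteq\mathbb R^n$, define the safe pairs
$$\mathcal W(\mathcal Z',\mathcal C)\doteq\{(x,u)\in\mathcal Z'\mid Ax+Bu+\mathcal D\subseteq\mathcal C\}.$$
We call $\mathcal C$ *invariant for* $\mathcal Z'$ if each $x\in\mathcal C$ admits an input $u$ with $(x,u)\in\mathcal W(\mathcal Z',\mathcal C)$. Invariance is preserved by unions, convex hulls and closures. Hence there is a maximal invariant set $\mathcal S(\mathcal Z')$, and it is compact and convex. For $\eta\ge0$ let
$$\mathcal Z_\eta\doteq\{z\mid z+\eta\mathbb B\subseteq\mathcal Z\},\qquad \mathcal S_\eta\doteq\mathcal S(\mathcal Z_\eta),\qquad \mathcal W_\eta\doteq\mathcal W(\mathcal Z_\eta,\mathcal S_\eta).$$
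States in $\mathcal S_\eta$ and pairs in $\mathcal W_\eta$ are *robustly safe with margin* $\eta$. A causal policy that keeps $z\in\mathcal Z_\eta$ at all times and for all disturbances keeps $z\in\mathcal W_\eta$, because its reachable states form an invariant set.

In the nominal case, $\mathcal S\doteq\mathcal S_0$ consists of the initial states of infinite admissible trajectories. It contains the maximal controllable set $\mathcal X_\infty$ of [1]. If $0\in\operatorname{int}\mathcal Z$, then also $(1-\delta)\mathcal S\subseteq\mathcal X_\infty$ for every $\delta\in(0,1)$, as Theorem 4 confirms.

Given a compact convex $\mathcal C$ that is invariant for $\mathcal Z'$, a *backup law* assigns to each $x\in\mathcal C$ an input with $(x,u)\in\mathcal W(\mathcal Z',\mathcal C)$. One example is the horizon-one MPC
$$\mathbb P(x):\quad\min_u\ \ell(x,u)+(Ax+Bu)^\top P(Ax+Bu)\quad\text{s.t.}\quad(x,u)\in\mathcal W(\mathcal Z',\mathcal C), \tag{2}$$
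with $P$ defined below. Our proofs use only the constraint in (2), so other costs and longer horizons are allowed.

### 2.2. Riccati coordinates and performance objectives

Let $P\succ0$ be the stabilizing solution of the algebraic Riccati equation, and set $H=R+B^\top PB$ and $K=-H^{-1}B^\top PA$. The *offset* of a pair $z=(x,u)$ is
$$v(z)\doteq H^{1/2}(u-Kx).$$
Completing the square gives
$$\|z\|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|v(z)\|^2. \tag{3}$$
With $\xi=P^{1/2}x$, write the undisturbed system as
$$\begin{bmatrix}\xi^+\\ z\end{bmatrix}=\begin{bmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{bmatrix}\begin{bmatrix}\xi\\ v\end{bmatrix}. \tag{4}$$
The block matrix is an isometry by (3), and $\mathsf A$ is Schur stable. Setting $G_k\doteq\mathsf C\mathsf A^k\mathsf B$, every undisturbed trajectory satisfies
$$z(t)=\mathsf C\mathsf A^t\xi(0)+\mathsf Dv(t)+\sum_{s=0}^{t-1}G_{t-1-s}\,v(s). \tag{5}$$
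Summing (3) gives
$$\sum_{t\ge0}\|z(t)\|^2=x(0)^\top Px(0)+\sum_{t\ge0}\|v(t)\|^2, \tag{6}$$
since $x(t)\to0$ whenever either side is finite. Both formulas also apply to the difference of two trajectories driven by the same disturbances.

The *nominal objective* is to make the cost (6) small subject to $z(t)\in\mathcal Z$. Its optimal value satisfies $V_\infty^0(x)\ge x^\top Px$.

In the *robust objective*, an offset $w(t)$ is proposed at time $t$, and the controller applies an offset $v(t)$ without knowing future proposals or disturbances. Its *intervention energy* is $\sum_t\|v(t)-w(t)\|^2$. Let $z^w$ be the unconstrained trajectory generated by $w$. By (6), the intervention energy equals $\sum_t\|z(t)-z^w(t)\|^2$. Any desired behavior of the unconstrained plant can be proposed in this way, and $w=0$ corresponds to the Riccati feedback.

## 3. Proposed MPC methods

Both methods blend safe trajectories with unconstrained ones, and let the Riccati feedback absorb the mismatch. We begin with two lemmas that control this mismatch uniformly in the plant. Define
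$$\Phi(k)\doteq\|\mathsf A^k\|_F^2,$$
which is nonincreasing, starts at $n$ and tends to zero.

**Lemma 2.**

(a) $\|\mathsf C\mathsf A^k\|^2\le n/(k+1)$ for all $k\in\mathbb N$.

(b) If an undisturbed trajectory satisfies $\|z(t)\|\le b$ for all $t\in\mathbb N$, then $\|v(t)\|\le 3nb$ for all $t\in\mathbb N$.

*Proof.* Since (4) is an isometry, $\mathsf A^\top\mathsf A+\mathsf C^\top\mathsf C=I$ and $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top\preceq I$. Therefore
$$\|\mathsf C\mathsf A^i\|_F^2=\Phi(i)-\Phi(i+1),\qquad\|\mathsf A^i\mathsf B\|_F^2\le\Phi(i)-\Phi(i+1). \tag{7}$$
The first sequence is nonincreasing and has sum $n$, which proves (a).

For $0\le i\le k$ we have
$$\|G_k\|\le\tfrac12\|\mathsf C\mathsf A^i\|_F^2+\tfrac12\|\mathsf A^{k-i}\mathsf B\|_F^2. \tag{8}$$
Taking $i=\lfloor k/2\rfloor$ and using (7) gives $\sum_k\|G_k\|\le2n$. Multiplying (4) by the transposed block matrix yields
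$$\xi(t)=\mathsf A^\top\xi(t+1)+\mathsf C^\top z(t),\qquad v(t)=\mathsf B^\top\xi(t+1)+\mathsf D^\top z(t).$$
As $\xi$ is bounded and $\mathsf A^k\to0$, it follows that $v(t)=\mathsf D^\top z(t)+\sum_{k\ge0}G_k^\top z(t+1+k)$. Hence $\|v(t)\|\le(1+2n)b\le 3nb$. ∎

Define the *time scales* $\tau_1\le\dots\le\tau_n$ and the associated kernels by
$$\tau_j\doteq3\min\{k\in\mathbb N\mid\Phi(k)\le n-j+\tfrac12\},\qquad g_j(k)\doteq\frac{18}{\tau_j}\,2^{-\lfloor k/\tau_j\rfloor}. \tag{9}$$
Summation over blocks of length $\tau_j$ gives, for every $p\in\mathbb N$,
$$\sum_{k\ge p}g_j(k)\le36\cdot2^{-\lfloor p/\tau_j\rfloor},\qquad\sum_{k\ge0}(k+1)g_j(k)\le72\,\tau_j. \tag{10}$$

**Lemma 3.** For all $k\in\mathbb N$, $\ \|G_k\|\le g(k)\doteq\sum_{j=1}^ng_j(k)$.

*Proof.* Let $\Phi_j(k)\doteq\min\{1,\max\{0,\Phi(k)-(n-j)\}\}$. Each $\Phi_j$ is nonincreasing from $1$ to $0$, and $\Phi=\sum_j\Phi_j$. We claim that
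$$\Phi_j(pk)\le\Phi_j(k)^p\qquad\text{for all integers }p\ge1. \tag{11}$$
This is trivial if $\varphi\doteq\Phi_j(k)$ equals $1$. Otherwise, the squared singular values $s_i\in[0,1]$ of $\mathsf A^k$ have sum at most $n-j+\varphi$. They are thus weakly majorized by the vector with $n-j$ ones, one entry $\varphi$, and zeros elsewhere. This gives $\sum_is_i^p\le n-j+\varphi^p$. Hölder's inequality for Schatten norms gives $\Phi(pk)\le\sum_is_i^p$, and (11) follows.

Let $k_j=\tau_j/3\ge1$, the first index at which $\Phi_j\le1/2$. Then, for all $i\in\mathbb N$,
$$\Phi_j(i)\le2^{-\lfloor i/k_j\rfloor},\qquad1-\Phi_j(i)\le2i/k_j. \tag{12}$$
The first bound follows from (11) and monotonicity. The second is trivial unless $1\le i<k_j$. In that case take $p=\lceil k_j/i\rceil-1\ge k_j/(2i)$. Since $pi<k_j$, (11) gives $\Phi_j(i)\ge2^{-1/p}\ge1-1/p$.

Now put $a=\lfloor k/3\rfloor$ and average (8) over $i=a,\dots,k-a$. By (7),
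$$\|G_k\|\le\frac{\Phi(a)-\Phi(k-a+1)}{k-2a+1}\le\sum_{j=1}^n\frac{3\,(\Phi_j(a)-\Phi_j(k+1))}{k+3}.$$
By the second bound in (12), the $j$th term is at most $6/k_j=18/\tau_j$. If $k\ge\tau_j$, the first bound shows that it is at most $(3/\tau_j)2^{-\lfloor k/\tau_j\rfloor}$. So it never exceeds $g_j(k)$. ∎

### 3.1. MPC A: fading out the backup law

Consider the nominal case with $0\in\operatorname{int}\mathcal Z$. Multiplying $Q$ and $R$ by a common scalar does not change cost ratios, so we may assume
$$\mathbb B\subseteq\mathcal Z\subseteq\kappa\mathbb B. \tag{13}$$
We call $\kappa$ the *eccentricity* of $\mathcal Z$.

Let $\delta\in(0,1)$ and $x(0)=x\in(1-\delta)\mathcal S$. A backup law for the constraint set $(1-\delta)\mathcal Z$ is run on a simulated copy of the plant started at $x$. It produces a trajectory $z^b(t)\in(1-\delta)\mathcal Z$ with offsets $v^b(t)$. Define
$$\Lambda\doteq1080\,n^2\kappa,\qquad t_0\doteq\lfloor4n\,x^\top Px\rfloor,\qquad\tau(t)\doteq\max\big(\{0\}\cup\{\tau_j\mid\tau_j\le\Lambda t\}\big).$$
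Set $\mu(t)=\delta$ for $t<t_0$, and
$$\mu(t)=\min\big\{1+\delta,\ \mu(t-1)\exp\big(1/(\Lambda\tau(t))\big)\big\}\qquad\text{for }t\ge t_0, \tag{14}$$
with $1/0=\infty$. The weight $\theta(t)\doteq1+\delta-\mu(t)\in[0,1]$ is nonincreasing. MPC A applies the offset $v(t)=\theta(t)v^b(t)$, that is,
$$u(t)=Kx(t)+\theta(t)\big(u^b(t)-Kx^b(t)\big).$$
The quantity $\mu$ measures the available constraint margin. It grows at a rate set by the slowest time scale that has had time to be excited.

### 3.2. MPC B: staggered copies of the backup law

Now allow disturbances, and drop the assumption on the origin. Let $\Delta$ be the diameter of $\mathcal Z$, and fix $\eta>0$ with $\mathcal S_{2\eta}\ne\emptyset$. Choose a compact convex set $\mathcal C\supseteq\mathcal S_{2\eta}$ that is invariant for $\mathcal Z_\eta$, together with a backup law. Define
$$\mathcal W\doteq\mathcal W(\mathcal Z_\eta,\mathcal C),\qquad\mathcal V\doteq v(\mathcal W),\qquad L\doteq\lceil270\,n^3\Delta/\eta\rceil.$$
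Note that $\mathcal W_{3\eta}\subseteq\mathcal W_{2\eta}\subseteq\mathcal W$, and that $\mathcal V$ is compact and convex.

The controller stores a reference state $\hat x$ and $L$ auxiliary states $x_0,\dots,x_{L-1}$, all initialized at $x(0)\in\mathcal C$. For $0\le i<L$ and $1\le j\le n$, let $\sigma_{ij}(t)$ be the largest integer $s\le t$ with $s\equiv i\tau_j\pmod{L\tau_j}$. It is the latest *reset time* of level $j$ in copy $i$. At time $t$ the controller takes the following steps.

1. **Reference.** Let $\hat w(t)$ be the Euclidean projection of $w(t)$ onto $\mathcal V$. Let $\hat z(t)$ be the pair with state $\hat x(t)$ and offset $\hat w(t)$. Set $a(t)=1$ if $\hat z(t)\notin\mathcal W$, and $a(t)=0$ otherwise.

2. **Flags.** For each $i$ set $a_{i0}(t)=a(t)$. For $j=1,\dots,n$, set $a_{ij}(t)=1$ if
$$a_{i,j-1}(t)=1\qquad\text{or}\qquad c_{ij}(t)\doteq\sum_{s=\sigma_{ij}(t)}^{t}a_{i,j-1}(s)>\frac{\tau_j}{L}, \tag{15}$$
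and $a_{ij}(t)=0$ otherwise. Flags at negative times are zero.

3. **Copies.** If $a_{in}(t)=0$, set $z_i(t)=\hat z(t)$. Otherwise let $z_i(t)$ consist of $x_i(t)$ and its backup input. Put $v_i(t)=v(z_i(t))$.

4. **Input.** Apply the offset $v(t)=\frac1L\sum_iv_i(t)$.

5. **Update.** Once $x(t+1)$ is measured, recover $d(t)$ from (1) and set
$$\hat x(t+1)=[A\ \ B]\hat z(t)+d(t),\qquad x_i(t+1)=[A\ \ B]z_i(t)+d(t).$$

Since $a_{in}(t)=0$ implies $a(t)=0$, induction gives $z_i(t)\in\mathcal W$ and $x_i(t+1)\in\mathcal C$. The scheme is therefore well defined.

Each copy is always safe, but it jumps when it rejoins the reference. Rule (15) permits a jump that is large on time scale $\tau_j$ only after a reset at level $j$ or above. Different copies reset at different times.

## 4. Performance analysis

### 4.1. Nominal performance

**Theorem 4 (MPC A).** Let Assumption 1 and (13) hold, with $\mathcal D=\{0\}$. Let $\delta\in(0,1)$ and $\omega\doteq1+\lceil\Lambda^2\log(2/\delta)\rceil$, where $\Lambda=1080n^2\kappa$. From every $x\in(1-\delta)\mathcal S$, MPC A satisfies $z(t)\in\mathcal Z$ for all $t$, and coincides with $u=Kx$ from time $\omega^nt_0$ on. Moreover,
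$$x^\top Px\ \le\ V_\infty^0(x)\ \le\ \sum_{t\ge0}\ell(x(t),u(t))\ \le\ \big(1+36\,n^3\kappa^2\omega^n\big)\,x^\top Px. \tag{16}$$

*Proof.* (*Feasibility*) For $t<t_0$ we have $z(t)=z^b(t)\in\mathcal Z$. Let $t\ge t_0$. By Lemma 2, the free response $z^0(t)=\mathsf C\mathsf A^t\xi(0)$ satisfies $\|z^0(t)\|\le1/2$, and $\|v^b(s)\|\le3n\kappa$ for all $s$. By (5),
$$z(t)=\theta(t)z^b(t)+(1-\theta(t))z^0(t)+r(t),\qquad r(t)\doteq\sum_{s=0}^{t-1}\big(\mu(t)-\mu(s)\big)G_{t-1-s}v^b(s).$$
Fix $j$, and split the sum $\sum_{s<t}g_j(t-1-s)(\mu(t)-\mu(s))$ into two parts.

- Fewer than $\tau_j/\Lambda$ indices satisfy $\Lambda(s+1)<\tau_j$. As $g_j\le18/\tau_j$, they contribute at most $18\mu(t)/\Lambda$.
- For every other $s$, we have $\tau(i)\ge\tau_j$ for all $i>s$. Hence (14) gives
$$\mu(t)-\mu(s)\le\mu(t)\log\frac{\mu(t)}{\mu(s)}\le\mu(t)\frac{t-s}{\Lambda\tau_j}.$$
By (10), these indices contribute at most $72\mu(t)/\Lambda$.

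Lemma 3 now gives $\|r(t)\|\le3n\kappa\cdot90n\,\mu(t)/\Lambda=\mu(t)/4$. By (13) and convexity, $z(t)\in\gamma\mathcal Z$, where, with $\theta=\theta(t)$,
$$\gamma=\theta(1-\delta)+\frac{1-\theta}2+\frac{1+\delta-\theta}4=\theta\Big(1-\frac{3\delta}4\Big)+(1-\theta)\frac{3+\delta}4\le1.$$

(*Termination*) If $\tau(t_0)=0$, then $\theta(t_0)=0$. Otherwise $t_0\ge1$, and the nondecreasing function $\tau(\cdot)$ changes value at most $n-1$ times after $t_0$. It is therefore constant on one of the $n$ intervals $[t_l,t_{l+1}]$, where $t_l=\omega^lt_0$ and $0\le l<n$. On that interval $\tau\le\Lambda t_l$, so
$$\sum_{i=t_l+1}^{t_{l+1}}\frac1{\Lambda\tau(i)}\ge\frac{\omega-1}{\Lambda^2}\ge\log\frac{1+\delta}\delta.$$
By (14), $\theta(t)=0$ for all $t\ge\omega^nt_0$.

(*Cost*) At most $\omega^nt_0\le4n\omega^nx^\top Px$ offsets are nonzero, and each has norm at most $3n\kappa$. Identity (6) gives (16). ∎

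### 4.2. Robust performance

Throughout this subsection, Assumption 1 holds and MPC B starts from $x(0)\in\mathcal C$. The proposals $w(t)$ and the disturbances $d(t)\in\mathcal D$ are arbitrary.

Any two pairs in $\mathcal W$ can be continued within $\mathcal W$ under a common disturbance sequence. The difference of the two continuations is an undisturbed trajectory bounded by $\Delta$. By Lemma 2(b), $\mathcal V$ has diameter at most $3n\Delta$. Consequently
$$\|v_i(t)-\hat w(t)\|\le3n\Delta\,a_{in}(t). \tag{17}$$

**Lemma 5.** MPC B satisfies $z(t)\in\mathcal Z$ for all $t\in\mathbb N$.

*Proof.* Let $\tilde z_i$ be the trajectory of (1) from $x(0)$ with offsets $v_i$ and the actual disturbances. By linearity, $z=\frac1L\sum_i\tilde z_i$. By convexity, $\frac1L\sum_iz_i(t)\in\mathcal Z_\eta$. It therefore suffices to prove
$$\frac1L\sum_i\|\tilde z_i(t)-z_i(t)\|\le\eta. \tag{18}$$

Fix $t$ and $i$. If $a_{in}(s)=1$ for all $0\le s\le t$, then $\tilde z_i(t)=z_i(t)$. Otherwise let $p\le t$ be the last time with $a_{in}(p)=0$. The sequence
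$$\hat z(0),\dots,\hat z(p),\ z_i(p+1),\dots,z_i(t)$$
is a trajectory of (1) that ends at $z_i(t)$. Its offsets are $\hat w(s)$ for $s<p$, and $v_i(s)$ for $s\ge p$. By (5), (17) and Lemma 3,
$$\|\tilde z_i(t)-z_i(t)\|\le3n\Delta\sum_{j=1}^n\ \sum_{s=0}^{p-1}g_j(t-1-s)\,a_{in}(s). \tag{19}$$
Fix $j$, and split the inner sum at $\sigma\doteq\max_{l\ge j}\sigma_{il}(t)$.

Consider first the indices $\sigma\le s<p$, if there are any. No level $l\ge j$ is reset in $(\sigma,t]$, and all flags of copy $i$ vanish at time $p$. Hence
$$c_{il}(s)\le c_{il}(p)\le\tau_l/L\qquad\text{for all }l\ge j.$$
By (15), $a_{in}(s)=a_{i,j-1}(s)$ at these indices. The sum of these flags is at most $c_{ij}(p)\le\tau_j/L$. Since $g_j\le18/\tau_j$, they contribute at most $18/L$.

By (10), and since $\tau_l\ge\tau_j$ for $l\ge j$, the indices $s<\sigma$ contribute at most
$$36\cdot2^{-\lfloor(t-\sigma)/\tau_j\rfloor}\le36\sum_{l\ge j}2^{-\lfloor(t-\sigma_{il}(t))/\tau_l\rfloor}.$$
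For fixed $l$, as $i$ runs over the $L$ copies, the integer $\lfloor(t-\sigma_{il}(t))/\tau_l\rfloor$ takes each value $0,\dots,L-1$ exactly once. The average of this bound over $i$ is therefore at most $72n/L$.

Averaging (19) over $i$ bounds the left side of (18) by
$$3n\Delta\cdot n\cdot\frac{18+72n}L\le\frac{270\,n^3\Delta}L\le\eta.\qquad∎$$

For $T\in\mathbb N\cup\{\infty\}$, a *comparator on* $[0,T)$ is a trajectory $z^*$ of (1), with the actual initial state and disturbances, such that $z^*(t)\in\mathcal W_{3\eta}$ for all $t<T$. Its offsets $v^*$ may be chosen with full knowledge of all proposals and disturbances. In the nominal case with $T=\infty$, the condition simply reads $z^*(t)\in\mathcal Z_{3\eta}$ for all $t$.

**Lemma 6.** For every comparator on $[0,T)$,
$$\sum_{t<T}a(t)\le\Big(\frac{37n}\eta\Big)^2\sum_{t<T}\|v^*(t)-w(t)\|^2.$$

*Proof.* Let $\epsilon(t)=\hat w(t)-v^*(t)$. Since $v^*(t)\in\mathcal V$ and projections are nonexpansive, $\|\epsilon(t)\|\le\|v^*(t)-w(t)\|$. Define
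$$h(t)\doteq\|\epsilon(t)\|+\sum_{s=0}^{t-1}g(t-1-s)\|\epsilon(s)\|.$$
We claim that $h(t)\le\eta$ implies $a(t)=0$.

Let $\zeta=(\zeta_x,\zeta_u)$ be the undisturbed trajectory from the origin with offsets $\epsilon(0),\dots,\epsilon(t),0,0,\dots$. Then $\hat z(t)=z^*(t)+\zeta(t)$. We have $\|\mathsf D\|\le1$ and $\|G_k\|\le1$, and $g$ is nonincreasing. So (5) and Lemma 3 give $\|\zeta(k)\|\le h(t)\le\eta$ for all $k\ge t$.

It follows that $\bigcup_{k\ge t}(\mathcal S_{3\eta}+\zeta_x(k))$ is invariant for $\mathcal Z_{2\eta}$, as one sees by adding $\zeta_u(k)$ to an input that is safe with margin $3\eta$. This union is thus contained in $\mathcal S_{2\eta}$. Therefore $\hat z(t)\in\mathcal W_{2\eta}\subseteq\mathcal W$, which proves the claim.

Thus $a(t)\le h(t)^2/\eta^2$. The causal convolution kernel defining $h$ has sum at most $1+36n\le37n$, and Young's inequality completes the proof. ∎

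**Theorem 7 (MPC B).** Let Assumption 1 hold, and let $\eta>0$ satisfy $\mathcal S_{2\eta}\ne\emptyset$. From every $x(0)\in\mathcal C\supseteq\mathcal S_{2\eta}$, and for all proposals and all disturbances in $\mathcal D$, MPC B satisfies $z(t)\in\mathcal Z$ at all times. Moreover, for every $T\in\mathbb N\cup\{\infty\}$ and every comparator on $[0,T)$,
$$\sum_{t<T}\|v(t)-w(t)\|^2\ \le\ \Big\lceil\frac{270\,n^3\Delta}\eta\Big\rceil^{2n+2}\ \sum_{t<T}\|v^*(t)-w(t)\|^2. \tag{20}$$

*Proof.* Feasibility is Lemma 5. For (20) it suffices to consider finite $T$. Let $\|\cdot\|_T$ denote the $\ell_2$ norm on $[0,T)$.

Fix $i$ and $j$. The reset times cut $[0,T)$ into cells of length at most $L\tau_j$. If $c_{ij}$ never exceeds $\tau_j/L$ in a cell, then $a_{ij}=a_{i,j-1}$ there. Otherwise the cell contains more than $\tau_j/L$ times with $a_{i,j-1}=1$, and at most $L\tau_j$ times with $a_{ij}=1$. In both cases the number of raised flags grows by a factor of at most $L^2$. Hence
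$$\sum_{t<T}a_{in}(t)\le L^{2n}\sum_{t<T}a(t).$$
Together with (17) and Lemma 6, this gives
$$\|v-\hat w\|_T\le\frac1L\sum_i\|v_i-\hat w\|_T\le3n\Delta\,L^n\,\frac{37n}\eta\,\|v^*-w\|_T\le\tfrac12L^{n+1}\|v^*-w\|_T.$$
Also $\|\hat w-w\|_T\le\|v^*-w\|_T$, because $v^*(t)\in\mathcal V$. Since $\Delta\ge2\eta$, we have $L\ge2$. The triangle inequality yields $\|v-w\|_T\le L^{n+1}\|v^*-w\|_T$. ∎

For random disturbances, consider the cost
$$J_T\doteq\mathbb E\Big[\sum_{t<T}\ell(x(t),u(t))+x(T)^\top Px(T)\Big],$$
and let $J_T^{\rm LQ}$ be its value under the unconstrained feedback $u=Kx$.

**Corollary 8.** In the setting of Theorem 7, let the $d(t)$ be independent with zero mean. Run MPC B with $w=0$ and a measurable backup law. Let $\pi$ be any measurable causal policy that, from the same initial state, keeps $z\in\mathcal Z_{3\eta}$ at all times and for all disturbances in $\mathcal D$. Then, for every finite $T$,
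$$J_T^{\rm B}-J_T^{\rm LQ}\le L^{2n+2}\big(J_T^\pi-J_T^{\rm LQ}\big).$$

*Proof.* Take expectations in (3). The cross terms with $d(t)$ vanish, so both policies satisfy $J_T=J_T^{\rm LQ}+\mathbb E\sum_{t<T}\|v(t)\|^2$. Each trajectory of $\pi$ is a comparator, so (20) applies pathwise. ∎

MPC B does not use the distribution of the disturbances, so one controller satisfies this bound for all such distributions.

**Remark 9.** The exponential dependence on $n$ is caused by widely separated time scales. With $\chi=\tau_n/\tau_1$ we have $g_j\le\chi g_n$ for all $j$. One may therefore use the single scale $\tau_n$, after multiplying $\Lambda$ and $L$ by $\lceil\chi\rceil$. The same proofs then give $\omega$ in place of $\omega^n$ in (16), and $L^4$ in place of $L^{2n+2}$ in (20).

## 5. Numerical implementations

Maximal invariant sets need not be polyhedral. The following standard approximation argument, cf. [2], shows that polytopes suffice.

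**Proposition 10.** Let $\mathcal Z'$ and $\mathcal Z''$ be compact convex sets with $\mathcal Z'+\rho\mathbb B\subseteq\mathcal Z''$ for some $\rho>0$, and let $\mathcal S(\mathcal Z')\ne\emptyset$. Then some polytope $\mathcal C\supseteq\mathcal S(\mathcal Z')$ is invariant for $\mathcal Z''$.

*Proof.* Let $\mathcal E=\{y\mid y^\top Py\le\rho^2\}$. By (3), $\|(y,Ky)\|\le\rho$ on $\mathcal E$, and $(A+BK)\mathcal E\subseteq\lambda\mathcal E$ for some $\lambda\in(0,1)$. Choose a polytope with
$$\mathcal S(\mathcal Z')+\lambda\mathcal E\subseteq\mathcal C\subseteq\mathcal S(\mathcal Z')+\mathcal E.$$
Write $x\in\mathcal C$ as $x'+y$, with $x'\in\mathcal S(\mathcal Z')$ and $y\in\mathcal E$. Add $Ky$ to a safe input at $x'$. The resulting pair lies in $\mathcal Z''$, and all its successors lie in $\mathcal S(\mathcal Z')+\lambda\mathcal E\subseteq\mathcal C$. ∎

Suppose now that $\mathcal Z$ is a polytope. If $\mathcal C=\{x\mid Fx\le f\}$, the condition $Ax+Bu+\mathcal D\subseteq\mathcal C$ reads
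$$F_k(Ax+Bu)\le f_k-\max_{d\in\mathcal D}F_kd\qquad\text{for every row }k.$$
Hence (2) is a Quadratic Programming (QP) problem.

For MPC A, apply Proposition 10 to $(1-\delta)\mathcal Z$ and $(1-\delta/2)\mathcal Z$, and use $\delta/2$ in place of $\delta$. The scheme solves one QP per step, and $\mathcal C$ is a level set of a PCLF as in [1].

For MPC B, apply it to $\mathcal Z_{2\eta}$ and $\mathcal Z_\eta$. The projection in Step 1 is the QP $\min_{z\in\mathcal W}\|v(z)-w(t)\|^2$. Each step thus requires at most $L+1$ QPs, with at most $n+m$ variables each.

The time scales (9) are found off-line by bisection on $\Phi$. The number of facets of $\mathcal C$, and the effort needed to compute it, still depend on the plant.

## 6. Worst-case examples

In both examples $\mathcal D=\{0\}$, $Q=I$ and $R=I$. The matrix $B$ has full row rank, so the plants are controllable. Subscripts on $x$ and $u$ now denote components.

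### 6.1. Example 1

The first example shows that the exponent in Theorem 4 is optimal, even for a fixed constraint set.

**Theorem 11.** Let $\mathcal Z=[-3,3]^n\times[-1,1]^n$ and $0<\delta\le64^{-n}$. There are a plant and a nonzero state $x\in(1-\delta)\mathcal S$ such that
$$V_\infty^0(x)\ge\frac14\Big(\frac{\log(1/\delta)}{8n}\Big)^n\,x^\top Px.$$

*Proof.* Let $q=\lfloor\log(1/\delta)/(n\log4)\rfloor\ge3$. Then $\delta\le4^{-qn}$ and $q\ge\log(1/\delta)/(2n)$. Put $T_j=q^{j-1}$, $\rho_j=2^{-1/T_j}$ and $b=1-2\cdot4^{-q}$. The plant is
$$\rho_jx_j^+=x_j-(1-\rho_j)(u_j-2b\,u_{j-1}),\qquad j=1,\dots,n,\qquad u_0\equiv0.$$
Write $\langle f\rangle_j=\sum_{t\ge0}(1-\rho_j)\rho_j^tf(t)$. For inputs in $[-1,1]^n$, the state is bounded if and only if
$$x_j(0)=\langle u_j-2b\,u_{j-1}\rangle_j\qquad\text{for all }j. \tag{21}$$
In that case the same formula holds from every starting time, so $|x_j(t)|\le3$.

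Let $\bar u_j(t)=1$ for $t<2qT_j$, and $\bar u_j(t)=-1$ afterwards. Then $\langle\bar u_j\rangle_j=b$ and $\langle\bar u_j\rangle_{j+1}=1/2$. By (21), $be_1\in\mathcal S$. We take $x=(1-\delta)be_1$.

Without constraints, the inputs $u_1=2x_1$ and $u_j=2b\,u_{j-1}$ for $j\ge2$ steer $x$ to the origin in one step. Thus $x^\top Px\le1+\sum_{j=1}^n4^j\le2\cdot4^n$.

Now let $u$ be admissible from $x$, and set $D_j=\langle\bar u_j-u_j\rangle_j$. By (21),
$$D_1=\delta b,\qquad D_{j+1}=2b\,\langle\bar u_j-u_j\rangle_{j+1}.$$
The sequence $\bar u_j-u_j$ is nonnegative before time $2qT_j$, and nonpositive from then on. The ratio of the weights of $\langle\cdot\rangle_{j+1}$ to those of $\langle\cdot\rangle_j$ increases with time, and its value $R_j$ at time $2qT_j$ is at most $4^{q-1}$. Therefore
$$D_{j+1}\le2bR_jD_j\le4^q\max\{D_j,0\}.$$
It follows that $D_n\le\delta\,4^{q(n-1)}\le4^{-q}$, and so $\langle1-u_n\rangle_n=1-b+D_n\le3\cdot4^{-q}$.

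We have $1-u_n\ge0$ and $1-\rho_n\ge1/(2T_n)$, while $\rho_n^t\ge2^{-q}$ for $t<qT_n$. Hence $\sum_{t<qT_n}(1-u_n(t))\le6\cdot2^{-q}T_n$. Using $u_n^2\ge1-2(1-u_n)$ and $q\ge3$, we obtain
$$\sum_tu_n(t)^2\ge(q-12\cdot2^{-q})\,T_n\ge q^n/2.$$
Thus $V_\infty^0(x)/x^\top Px\ge\frac14(q/4)^n$, which proves the claim. ∎

### 6.2. Example 2

The second example has nearly one-sided actuators, similar to the one-sided input in the first example of [1].

**Theorem 12.** Let $0<\eta\le10^{-5}n^{-3}$, let $q=1/(72\,n(n+1)\eta)$, and let $\mathcal Z=[-1,1]^n\times[-3\eta,1]^{n+1}$. There is a plant with the following properties.

(a) Suppose a causal controller, started at the origin, keeps $z\in\mathcal Z$ for all proposals. If its intervention energy is always at most $\Gamma<\infty$ times that of every comparator on $[0,\infty)$, then $\Gamma\ge q^n/144$.

(b) Some nonzero $x\in\frac12\mathcal S$ satisfies $V_\infty^0(x)\ge(q^n/32)\,x^\top Px$.

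*Proof.* Note that $q\ge\max\{144,n+1\}$. For $j=0,\dots,n$ put $T_j=q^j$ and $\rho_j=1-1/T_j$. The plant has inputs $u_0,\dots,u_n$ and dynamics
$$\rho_jx_j^+=x_j-\frac{u_j}{T_j}+\frac{u_{j-1}}{T_{j-1}},\qquad j=1,\dots,n. \tag{22}$$
Let $\alpha=1/(12(n+1))$. Call a trajectory *launched* if $x(0)=0$, $u_0(0)=\alpha$, and the other inputs vanish at time zero. It then has $x(1)=(\alpha/\rho_1)e_1$.

(*A safe launched trajectory*) Take $u_0(t)=0$ for $t\ge1$, and $u_j=(n+1)x_j$ for $j\ge1$. Each $x_j$ then obeys a stable scalar recursion with pole in $[0,1)$ and nonnegative input. Set $Y_j=\sum_tu_j(t)/T_j$, so that $Y_0=\alpha$. Summing (22) over time gives $Y_j=(1+1/n)Y_{j-1}\le3\alpha$. Hence
$$0\le x_j(t)\le Y_{j-1}/\rho_j\le6\alpha,\qquad0\le u_j(t)\le1/2.$$
This trajectory $z^{(1)}$ lies in $[0,1/2]^{2n+1}\subseteq\mathcal Z_{3\eta}$.

(*A cheap launched trajectory*) Take $u_0(1)=-\alpha/\rho_1$, and let all other inputs vanish for $t\ge1$. This trajectory $z^{(2)}$ violates the input constraint. It reaches the origin at time $2$, and its cost is $\alpha^2+2\alpha^2/\rho_1^2\le9\alpha^2$.

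(*Every admissible launched trajectory is expensive*) Let $M_j=\sum_t\rho_j^tu_j(t)/T_j$, with $0^0=1$, so that $M_0=\alpha$. Multiply (22) by $\rho_j^t$ and sum over time. Since $x_j$ is bounded and $u_{j-1}\ge-3\eta$,
$$M_j=\sum_t\rho_j^t\frac{u_{j-1}(t)}{T_{j-1}}\ge M_{j-1}-\frac{3\eta}{T_{j-1}}\sum_t(\rho_j^t-\rho_{j-1}^t)\ge M_{j-1}-3\eta q.$$
Thus $M_n\ge\alpha-3n\eta q=\alpha/2$. Since $\sum_t\rho_n^{2t}\le T_n$, the Cauchy–Schwarz inequality gives
$$\sum_{t\ge1}u_n(t)^2\ge T_nM_n^2\ge\alpha^2q^n/4. \tag{23}$$

(*Proof of (a)*) First propose the offsets of $z^{(1)}$. Then $z^{(1)}$ is a comparator with zero intervention energy, so the controller must launch.

Next propose the offsets $w$ of $z^{(2)}$. The first proposal is the same as before, so the controller launches again. By (6) and (23), the $\ell_2$ norms satisfy $\|v\|_2\ge\alpha q^{n/2}/2$ and $\|w\|_2\le3\alpha$. As $q^{n/2}\ge12$, we obtain $\|v-w\|_2^2\ge\alpha^2q^n/16$. The zero trajectory is a comparator with intervention energy $\|w\|_2^2\le9\alpha^2$. Hence $\Gamma\ge q^n/144$.

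(*Proof of (b)*) Take $x=(\alpha/\rho_1)e_1$. Since $2z^{(1)}$ is admissible, $x\in\frac12\mathcal S$. The tail of $z^{(2)}$ gives $x^\top Px\le8\alpha^2$. Every admissible trajectory from $x$ is the tail of an admissible launched one, so (23) gives $V_\infty^0(x)\ge\alpha^2q^n/4$. ∎

### 6.3. Further discussion of the examples

For the fixed box of Example 1, Theorems 4 and 11 determine the worst case up to constants that depend only on $n$. As $\delta\to0$,
$$\sup_{(A,B)\text{ stabilizable}}\ \ \sup_{0\ne x\in(1-\delta)\mathcal S}\ \frac{V_\infty^0(x)}{x^\top Px}=\Theta\big(\log^n(1/\delta)\big).$$

In Example 2 we have $\Delta\le2\sqrt{2n+1}$, and the eccentricity is $\kappa=\sqrt{2n+1}/(3\eta)$. For fixed $n$, the constant in Theorem 4 must therefore grow at least like $\kappa^n$, and that in Theorem 7 at least like $(\Delta/\eta)^n$. Letting $\eta\to0$ also shows that no bound depending only on $n$ and $\Delta$ can hold against comparators with untightened constraints.

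## 7. Conclusions

For compact convex constraints and positive definite weights, the cost of enforcing the constraints on a near-maximal DoA can be bounded independently of the plant. The bounds are attained by combining the two ingredients of [1], a large invariant set and the Riccati feedback, in controllers with memory and horizon one.

In the nominal case with an interior origin, the worst ratio to the Riccati cost has exact order $\log^n(1/\delta)$. Under disturbances and arbitrary proposals, a causal filter is competitive with every clairvoyant strategy that is robustly safe for tightened constraints. The best exponent of $\Delta/\eta$ in its competitive ratio lies between $n$ and $2n+2$, and we have not determined it. We also leave open whether a memoryless filter can achieve such a bound.
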